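# Flexible Budgets in Restless Bandits: A Short Proof of the Benefit of Flexibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits (RMABs) usually cap the resources spent in every round. Rodriguez-Diaz et al. (2023) introduced flexible-budget RMABs (F-RMABs), in which a window of rounds shares one budget, and proved that this flexibility strictly increases the optimal long-run reward of a two-state process. Their proof uses martingale concentration, a description of an optimal fixed-budget policy, and ergodicity of the chain induced by that policy. We give a proof that needs none of these, only one counting argument, one variance, and one coin toss. It removes a hypothesis on the transition probability and gives an explicit gap, including the inverse-polynomial bound that the original paper states without proof. We also give a short proof of that paper's other theorem, the min-max upper bound behind its algorithm.

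## 1 Introduction

In an RMAB, a planner divides a limited resource among $N$ independently evolving processes, called arms (Whittle 1988). The classic model lets the planner spend $B$ in each round. The F-RMAB model of Rodriguez-Diaz et al. (2023) lets the planner spend $FB$ at will over a window of $F$ rounds. This freedom cannot lower the optimal reward. Their Theorem 1 shows that it can raise the reward per round by an amount that persists as the horizon grows.

The original proof studies two stochastic processes. For the flexible budget, it runs a policy that may overspend, controls the spending by martingale concentration, and adds a fallback for the event that the budget runs out. For the fixed budget, it identifies an optimal policy, shows that a power of the induced transition matrix is positive, and applies Wielandt's theorem. The gap then comes from positivity of a stationary distribution, so its size is left unspecified.

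Both analyses can be avoided. For the flexible budget, we give each arm its own share in advance. Overspending is then impossible, and the reward can be read off the path of a single arm. For the fixed budget, we treat all policies at once. The expected number of new failures already matches the budget, so conditioning on the failure of one arm pushes it above the budget.

This paper makes three contributions: (i) an elementary proof of the separation theorem, valid for every failure probability in $(0,1)$; (ii) explicit finite-horizon bounds and an explicit gap; and (iii) a direct proof of the min-max theorem, so that both theorems of the original paper are covered.

## 2 Related Work

The closest work is Rodriguez-Diaz et al. (2023), whose Appendix A.2 contains the only earlier proof of the separation that we know of. The model, both theorems, and the rule of pulling an arm when it is bad are theirs. Our Eq. 4 extends their one-step recurrence for a particular policy (their Eqs. 17–18) to all policies. We do not assume any of their results.

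Dividing a total budget among independent Markov decision processes is an established technique (Meuleau et al. 1998; Boutilier and Lu 2016), and counting reward by repair cycles is the standard renewal-reward viewpoint (Ross 1996). Our lower bound combines the two.

It is also known that fluctuations around a per-round budget can cost reward. Gast, Gaujal, and Yan (2020, Remark 3.1) show this with the central limit theorem, for a two-state example whose transitions do not depend on the actions. Hong et al. (2024) and Yan, Wang, and Ying (2024) give other instances whose optimum falls short of a linear programming relaxation by order $N^{-1/2}$ per arm. Our upper bound exploits the same phenomenon, but it holds for each fixed $N$ and needs no limit theorem. Budget flexibility has also been studied in adversarial ad allocation (Kang and Udwani 2026).

Finally, Lagrangian bounds for weakly coupled problems are classical (Whittle 1988; Hawkins 2003; Adelman and Mersereau 2008). Our §4 is their weak duality argument, applied once to the whole horizon.

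## 3 Flexible Budget RMABs

We fix notation in §3.1, recall the two budget constraints in §3.2, and prove the separation in §3.3.

### 3.1 Background: Restless Multi-Armed Bandits

There are $N$ arms, each a Markov decision process (MDP) with finitely many states and actions. The initial state $s^0=(s^0_1,\dots,s^0_N)$ is arbitrary. In round $t=1,\dots,H$, the planner chooses an action $a_n^t$ for each arm $n$. The arms then move independently to states $s_n^t$, and arm $n$ earns $R(s_n^{t-1},a_n^t,s_n^t)$. Action $a$ on arm $n$ costs $\kappa_n(a)$, so round $t$ costs $C_t=\sum_n\kappa_n(a_n^t)$.

### 3.2 Definition

An RMAB policy must satisfy $C_t\le B$ in every round. An F-RMAB policy with window $F\le H$ must satisfy

$$\sum_{t=1}^F C_t\le FB,\qquad C_t\le B\quad\text{for } F<t\le H. \tag{1}$$

All constraints must hold with probability one.

We allow randomized, history-dependent policies. This does not change the optimal values, by the following standard fact: in a finite-horizon MDP with finitely many states and actions, backward induction yields a deterministic Markov policy that is optimal among all such policies (Puterman 1994, Ch. 4). For an F-RMAB, the state of this MDP includes the remaining budget.

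### 3.3 Benefit of Flexible Budgets

In the *two-state process*, each arm is *good* ($s=1$) or *bad* ($s=0$), and its reward is its new state. A *pulled* arm costs 1 and is good after the round. An *idle* arm costs 0. An idle bad arm stays bad, and an idle good arm turns bad with probability $p\in(0,1)$, written $p_{10}$ in the original paper.

Let $R_*^{\text{F-RMAB}}$ and $R_*^{\text{RMAB}}$ be the optimal values, under the two budget constraints, of the normalized reward

$$\frac1{NH}\sum_{n=1}^N\sum_{t=1}^H\mathbb E[s_n^t].$$

**Theorem 1.** *Fix $N\ge1$ and $p\in(0,1)$. Let $F=H\to\infty$ and $B=(1+o(1))\frac{pN}{1+p}$. Then, for all sufficiently large $H$ and every initial state,*

$$R_*^{\text{F-RMAB}}\ge\frac{1-o(1)}{1+p},\qquad R_*^{\text{RMAB}}\le\frac{1-c}{1+p},\qquad\text{where } c=\frac{p(1-p)^2}{N}.$$

The original theorem also assumes $p\ge N^{-1/2}$, and it asserts only that some $c>0$ independent of $H$ exists. The $o(1)$ term in $B$ may have either sign and may vanish at any rate.

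*Proof.* **Lower bound on $R_*^{\text{F-RMAB}}$.** Give each arm $k=\lfloor HB/N\rfloor$ tokens. Whenever an arm is bad and has a token, spend one token to pull it. Otherwise leave it idle. This policy spends at most $Nk\le HB$, so it is feasible.

Fix an arm $n$, and let it run past round $H$ so that all $k$ tokens are eventually spent. Each pull starts a run of good states. The $k$ run lengths are independent geometric variables with mean $1/p$ and variance $(1-p)/p^2$. Their sum $S$ therefore satisfies $\mathbb E|S-k/p|\le\sqrt{\operatorname{Var}S}\le\sqrt k/p$. On every path,

$$\sum_{t=1}^H s_n^t\ \ge\ \min\{H-k,\ S\}. \tag{2}$$

Indeed, if $s_n^1,\dots,s_n^H$ contains at most $k$ zeros, the sum is at least $H-k$. Otherwise, by the time of the $(k+1)$-th zero all $k$ tokens have been spent and all $k$ runs have ended, so the sum is at least $S$.

Replacing $S$ by $k/p$ changes the minimum by at most $|S-k/p|$. Taking expectations and averaging over the arms gives

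$$R_*^{\text{F-RMAB}}\ \ge\ \min\Big\{1-\frac kH,\ \frac{k}{pH}\Big\}-\frac{\sqrt k}{pH}. \tag{3}$$

Since $k/H\to p/(1+p)$, the right side tends to $1/(1+p)$.

**Upper bound on $R_*^{\text{RMAB}}$.** Take $H$ large enough that $B<N$, and consider any RMAB policy. Generate the transitions with independent Bernoulli($p$) coins $\xi_n^t$, tossed after the actions of round $t$ are chosen. An idle good arm turns bad exactly when its coin shows 1.

Let $I_t$ be the set of idle arms in round $t$, so $|I_t|\ge N-B>0$. Let $U_t$ count the arms of $I_t$ that are bad before the round, and let $Z_t$ count all arms that are bad after it. Then

$$\mathbb E[Z_t]=\mathbb E\big[U_t+p(|I_t|-U_t)\big]\ \ge\ p(N-B)+(1-p)\,\mathbb E[U_t]. \tag{4}$$

Every idle arm whose coin shows 1 is bad after round $t$, and at most $B$ of these arms are pulled in round $t+1$. So, for $t<H$ and $j=\min I_t$,

$$U_{t+1}\ \ge\ \max\Big\{0,\ \sum_{n\in I_t}\xi_n^t-B\Big\}\ \ge\ \xi_j^t\Big(\sum_{n\in I_t}\xi_n^t-B\Big).$$

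Given $I_t$, the last expression has mean $p\,\big(1+p(|I_t|-1)-B\big)$. Hence

$$\mathbb E[U_{t+1}]\ \ge\ p\,(1-p+\delta),\qquad\text{where }\delta=p(N-B)-B. \tag{5}$$

The normalized reward equals $1-\frac1{NH}\sum_t\mathbb E[Z_t]$. Substituting Eq. 5 into Eq. 4 for rounds $2,\dots,H$, and using $U_1\ge0$, gives

$$R_*^{\text{RMAB}}\ \le\ 1-\frac{p(N-B)}{N}-\frac{H-1}{H}\cdot\frac{p(1-p)(1-p+\delta)}{N}. \tag{6}$$

Since $B\to pN/(1+p)$, we have $\delta\to0$. The right side therefore tends to $\frac1{1+p}-c$, which is strictly smaller than $\frac{1-c}{1+p}$. □

Footnote 2 of Rodriguez-Diaz et al. (2023) states without proof that the gap can be taken inverse-polynomial in $N$. Theorem 1 gives this for each fixed $p$. Under their hypothesis, one such constant works for all $p$, as we check in Appendix A.1.

**Proposition 1.** *If $p\ge N^{-1/2}$, then Theorem 1 also holds with $c=N^{-7/2}$.*

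## 4 Bounding Reward Under Flexible Budgets

We now return to general arms. The original proof of the min-max bound inserts state-dependent multipliers into a Bellman recursion, exchanges minima and maxima, restricts the multipliers, and invokes a decomposition theorem. It is enough to evaluate the min-max objective at the expected spending of a feasible policy.

For $\lambda\in\mathbb R^H$, define the value of arm $n$ under prices $\lambda$ by

$$L_n(\lambda)=\max\ \mathbb E\sum_{t=1}^H\big[R(s_n^{t-1},a_n^t,s_n^t)-\lambda_t\kappa_n(a_n^t)\big].$$

The maximum is over all unconstrained policies for that arm alone, started at $s_n^0$. Let $X=\mathbb R^{H+1}$ and $Y=\mathbb R^F$. For $x=(\lambda,\mu)\in X$, set

$$Kx=(\lambda_t-\mu)_{t=1}^F,\qquad G(x)=\sum_{n=1}^NL_n(\lambda)+B\sum_{t=F+1}^H\lambda_t+\mu FB,$$

except that $G(x)=\infty$ if $x$ has a negative coordinate. Let $H^*$ be the zero function on $Y$. These are the linear operator and functions of the original Lagrangian relaxation.

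**Theorem 2.** *The functions $G$ and $H^*$ are convex, and the expected total reward $V$ of every policy satisfying Eq. 1 obeys*

$$V\ \le\ \min_{x\in X}\max_{y\in Y}\ \langle Kx,y\rangle+G(x)-H^*(y), \tag{7}$$

*where an unbounded maximum is read as $\infty$.*

*Proof.* By the fact recalled in §3.2, $L_n$ is a maximum over finitely many deterministic policies, each of which contributes an affine function of $\lambda$. Thus $G$ is convex and polyhedral. The zero function $H^*$ is convex too.

Fix a feasible policy and $x\ge0$, and put $y=(\mathbb E[C_t])_{t=1}^F$. A planner who controls only arm $n$ can imitate this policy by simulating the other arms. The priced reward of arm $n$ is therefore at most $L_n(\lambda)$ in expectation. Summing over the arms and then using Eq. 1,

$$\begin{aligned}
V&\le\sum_nL_n(\lambda)+\sum_{t=1}^H\lambda_t\,\mathbb E[C_t]\\
&\le\sum_nL_n(\lambda)+\sum_{t\le F}\lambda_ty_t+B\sum_{t>F}\lambda_t+\mu\Big(FB-\sum_{t\le F}y_t\Big)=\langle Kx,y\rangle+G(x).
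\end{aligned}$$

So the inner maximum in Eq. 7 is at least $V$ for every $x$. This maximum equals $G(x)$ if $Kx=0$ and $\infty$ otherwise. The outer problem is thus a feasible linear program bounded below by $V$, and its minimum is attained. □

The original program (their Eqs. 4–7) imposes $C_t\le b_t$ within the window, for variables $b_t$ with $\sum_{t\le F}b_t\le FB$, and $C_t\le B$ afterwards. These constraints imply Eq. 1, so Theorem 2 bounds that program as well.

## 5 Conclusion

The benefit of flexible budgets in the two-state process follows from two observations. An arm with $k$ tokens is either bad at most $k$ times or completes $k$ good runs. Under a fixed budget, conditioning on the coin of one idle arm already forces a positive expected backlog. Together they prove the separation without concentration inequalities, knowledge of an optimal policy, or ergodic theory. We have not tried to optimize the dependence of the gap on $N$.

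## A Theory

### A.1 Proof of Proposition 1

**Proposition 1.** *If $p\ge N^{-1/2}$, then Theorem 1 also holds with $c=N^{-7/2}$.*

*Proof.* If $1-p\ge1/N$, then $p(1-p)^2/N\ge N^{-7/2}$, and Theorem 1 gives the claim.

Suppose $1-p<1/N$. For large $H$ we have $B<N/2$, so the integer $|I_t|$ is at least $(N+1)/2$. The equality in Eq. 4 then gives $\mathbb E[Z_t]\ge p(N+1)/2$ in every round. Hence

$$(1+p)R_*^{\text{RMAB}}\le(1+p)\Big(1-\frac p2-\frac p{2N}\Big)=1+\frac{p(1-p)}2-\frac{p(1+p)}{2N}\le1-\frac{p^2}{2N}.$$

Since $N^{-1/2}\le p<1$, we have $N\ge2$, and so $p^2/(2N)\ge1/(2N^2)\ge N^{-7/2}$. □
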